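# Sharp convergence order of a monotone scheme for optimal harvesting under uncertain heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka's model of fish harvesting under an uncertain body-weight distribution leads to a Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation whose Hamiltonian need not be convex. We study the accuracy of the explicit monotone finite difference method proposed for it. We assume constant mortality, a concave terminal utility, analytic growth curves, and a stable time step comparable to the mesh size $\Delta$. Errors are measured in the maximum norm away from extinction. If lines have contact of order at most $d\ge3$ with the graph of the Hamiltonian, the error is $O(\Delta^{d/(2d-1)})$. For every even $d\ge4$, we construct a harvesting problem that attains this order. With $k\ge2$ size classes, the worst-case order lies between $\frac12+\frac1{8k-2}$ and $\frac12+\frac1{8k-10}$. Each problem in this setting thus has an order above $1/2$, but no such order holds for all of them. With the original logistic curves and no terminal utility, a bimodal density can already force an error of at least $c\Delta^{2/3}$.

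**Keywords**

Optimal harvesting; heterogeneity; nonconvex Hamiltonian; monotone scheme; error lower bound; Gaussian quadrature

# 1. Introduction

## 1.1 Research background

Fish in one habitat differ in body weight, and the distribution of their weights is seldom known well. Yoshioka [1] modeled this situation by letting an adversary distort the distribution at a Kullback–Leibler cost. The Hamiltonian of the resulting HJBI equation is a logarithmic Laplace transform of the weight distribution. That study proved monotonicity and stability of an explicit scheme and outlined its convergence through [2], without a rate. Further schemes for a simplified model were compared in [3].

For Lipschitz data, the classical error bound for monotone schemes has order $1/2$ [4]. Its $L^1$ analogue for conservation laws is sharp [5]. For uniformly convex Hamiltonians, the vanishing viscosity approximation has the better rate $\varepsilon\ln(1/\varepsilon)$ (e.g., [6]).

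The closest nonconvex result that we know is due to Tang, Teng and Xin [7]. They obtained fractional $L^1$ rates for viscous approximations of nonconvex conservation laws. They assumed piecewise smooth solutions and supported optimality by numerical experiments.

## 1.2 Research objective and contribution

Our objective is to find how far the convergence statement of [1] can be strengthened. Under the assumptions listed in the abstract, we prove an upper bound that needs no piecewise smoothness of the solution (**Proposition 1**). We also prove lower bounds, which match it for even contact orders $d\ge4$ (**Propositions 2** and **3**). The accuracy is lost along a curved shock that is tangent to the characteristics on one side. The number of size classes limits how degenerate this tangency can be (**Proposition 4**).

Several tools come from elsewhere. Treating concave data by the Legendre transform goes back to Hopf [8]. Our dual problem has the form of the convexity-constrained problem of Cardaliaguet and Rainer [9]. Bounding an error by the variation of a martingale is classical for repeated games [10]. Ellis and Newman [11] used moment matching with finitely many atoms to obtain degenerate logarithmic Laplace transforms in Curie–Weiss models.

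**Section 2** recalls the equation and the scheme. **Section 3** presents the error bounds, and **Section 4** applies them to heterogeneous populations. **Section 5** concludes. All proofs are collected in **Appendix A**.

# 2. Mathematical model

## 2.1 HJBI equation

An individual of type $u\in[0,1]$ has weight $X_t(u)$, and types have probability density $p$. The main example in [1] is

$$X_t(u)=K(u)\left[1+\left(K(u)/x-1\right)e^{-r(u)t}\right]^{-1},\tag{1}$$

where $K$ and $r$ are positive, bounded and strictly increasing. Remark 1 of [1] admits other increasing, bounded growth curves. A population has *$k$ size classes* if it contains only $k$ distinct curves.

For constants $\alpha,\gamma,\mu>0$, let

$$H(t,z)=-\mu\ln\int_0^1\exp\left(-\frac{\alpha^2X_t(u)}{4\mu(\gamma+z)}\right)p(u)\,du.\tag{2}$$

With population $n\ge0$, mortality $R$, terminal utility $h$, and $z^+=\max\{z,0\}$, the HJBI equation is

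$$\Phi_t-Rn\Phi_n+H(t,\Phi_n^+)=0,\qquad \Phi(t,0)=0,\qquad\Phi(T,n)=h(n).\tag{3}$$

It has at most one continuous viscosity solution of at most linear growth [1, Proposition 2]. Throughout, $\Phi$ denotes this solution.

## 2.2 Finite difference method

Fix $M>0$ and set $\Delta=M/J$, $\Delta t=T/I$, $n_j=j\Delta$ and $t_i=i\Delta t$. The scheme of [1] is $\Phi_{I,j}=h(n_j)$, $\Phi_{i,0}=0$, and

$$\Phi_{i,j}=\Phi_{i+1,j}+\Delta t\left[H(t_i,z^+)-Rn_jz\right],\qquad z=\frac{\Phi_{i+1,j}-\Phi_{i+1,j-1}}{\Delta}.\tag{4}$$

For a fixed $\underline n\in(0,M)$, we study

$$\mathrm{Err}=\max\left\{|\Phi_{i,j}-\Phi(t_i,n_j)|:\ 0\le i\le I,\ \underline n\le n_j\le M\right\}.$$

The following assumption holds throughout.

***Assumption 1***

*(a) $R>0$ is constant. The function $h$ is concave, nondecreasing, bounded and Lipschitz, with $h(0)=0$.*

*(b) $0<\underline X\le X_t(u)\le\overline X$ on $[0,T]$. The curves extend to uniformly bounded holomorphic functions on a common complex neighborhood of $[0,T]$.*

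*(c) $\nu\Delta\le\Delta t\le\Delta/(RM+L)$, where $L=\alpha^2\overline X/(4\gamma^2)$ and $\nu>0$ is fixed.*

All models computed in [1] satisfy (a) and (b), and the upper bound in (c) is its stability condition. We always take $\Delta$ small. Positive constants $c,C$ may depend on the problem and on $M,\underline n,\nu$, but not on the grid.

The function $H$ is real-analytic for $z>-\gamma$. For $z\ge0$, it follows from (2) that

$$0<H\le\frac{C}{1+z},\qquad-\frac{L\gamma^2}{(\gamma+z)^2}\le H_z<0,\qquad|H_t|\le C.\tag{5}$$

Moreover, $H=\kappa(t)/z+O(z^{-2})$ as $z\to\infty$, with $\kappa$ positive and continuous. This expansion is uniform in $t$ and can be differentiated in $z$.

***Definition 1***

*The contact order is the least $d\ge2$ such that $\partial_z^2H,\dots,\partial_z^dH$ have no common zero in $[0,T]\times[0,\infty)$.*

The contact order is finite by compactness, since $H(t,\cdot)$ is analytic and not affine, and $H_{zz}>0$ for large $z$.

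# 3. Mathematical analysis

## 3.1 Dual form of the scheme

For $q\ge0$, define $h^*(q)=\sup_{n\ge0}\{h(n)-qn\}$ and

$$\mathcal H(t,q)=H\big(t,e^{-R(T-t)}q\big),\qquad\lambda_i=(1-R\Delta t)^{I-i},\qquad H_i(q)=H(t_i,\lambda_{i+1}q).$$

We abbreviate $\mathcal H_i=\mathcal H(t_i,\cdot)$. By (5),

$$|\lambda_i-e^{-R(T-t_i)}|\le C\Delta,\qquad|H_i-\mathcal H(t,\cdot)|\le C\Delta\quad(t_i\le t\le t_{i+1}).\tag{6}$$

A *dual subsolution* is a function $\varphi(t,q)$ that is convex in $q$ and satisfies

$$\varphi(T,\cdot)\le h^*,\qquad\varphi(t,q)\le\varphi(t',q)+\int_t^{t'}\mathcal H(s,q)\,ds\quad(t\le t').$$

The supremum $F$ of all dual subsolutions is again one, and

$$0\le h^*(q)\le F(t,q)\le h^*(q)+\int_t^T\mathcal H(s,q)\,ds.\tag{7}$$

For $\varphi\ge0$ on $[0,\infty)$, let $\mathcal P_i\varphi$ be the supremum of its affine minorants with slopes in $\{-\lambda_in_j:j=0,1,2,\dots\}$. Set

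$$G_I=\mathcal P_Ih^*,\qquad G_i=\mathcal P_i(G_{i+1}+\Delta t\,H_i).$$

These functions are nonnegative, uniformly bounded, continuous, convex and nonincreasing. They are locally piecewise affine on $(0,\infty)$ and tend to $0$ at infinity.

***Lemma 1***

*We have $G_i\le F(t_i,\cdot)+C\Delta$ and*

$$\Phi_{i,j}=\inf_{q\ge0}\{\lambda_in_jq+G_i(q)\}\qquad(0\le j\le J).\tag{8}$$

***Lemma 2***

*For each $i<I$ and $q\ge0$, there is $m=m(i,q)\in[0,q]$ such that*

$$G_i(q)\ge\tfrac12\left[G_{i+1}(q+m)+G_{i+1}(q-m)\right]+\Delta t\,H_i(q)-2\Delta m.$$

## 3.2 Upper bound

Starting from $q_i=q$, define a random walk $q_{l+1}=q_l\pm m_l$, where $m_l=m(l,q_l)$ and the signs are independent and fair. By **Lemma 2** and (6), every stopping time $\tau\in[i,I]$ satisfies

$$G_i(q)\ge\mathbb E\Big[G_\tau(q_\tau)+\sum_{i\le l<\tau}\big(\Delta t\,\mathcal H_l(q_l)-2\Delta m_l\big)\Big]-C\Delta.\tag{9}$$

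Let $F_l=F(t_l,\cdot)-C_0\Delta(T-t_l)$, with $C_0$ so large that $F_l\le F_{l+1}+\Delta t\,\mathcal H_l$. By convexity,

$$S_l=F_l(q_l)+\Delta t\sum_{i\le l'<l}\mathcal H_{l'}(q_{l'})\tag{10}$$

is a submartingale. The same is true with any nonnegative martingale in place of the walk.

The Cauchy–Schwarz inequality bounds the loss $2\Delta\,\mathbb E\sum m_l$ of a bounded walk by $C\Delta^{1/2}$. We improve on this by charging most of the loss to the increase of $S$. The next three lemmas confine the walk, estimate its loss where $\mathcal H_{qq}\neq0$, and locate the remaining region.

***Lemma 3***

*For every sufficiently large fixed $P$, we have $F(t_i,q)-G_i(q)\le C\Delta\ln(1/\Delta)$ for all $i$ and $q\in[P,2P]$.*

***Lemma 4***

*Let $w,\eta\in(0,1]$ and $B\in\mathbb N$, with $B\Delta t\le w$. Let $W\subset[0,\infty)$ be an interval of length at most $w$. Suppose that $\mathcal H_l''\ge\eta$ on $W$ for all $i\le l<i+B$, or that $\mathcal H_l''\le-\eta$ on $W$ for all these $l$. Let $\tau\le i+B$ be a stopping time such that $q_l\in W$ for $l\le\tau$, and $\mathbb P(\tau>l)\ge1/2$ for $l<i+B$. Then*

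$$\mathbb E\Big[2\Delta\sum_{i\le l<\tau}m_l-(S_\tau-S_i)\Big]\le Cw\Delta^{2/3}\eta^{-1/3},\tag{11}$$

*with $C$ independent of $w$ and $\eta$.*

***Lemma 5***

*Suppose that the contact order is at most $d\ge3$, and fix $P>0$. There are finitely many continuous monotone functions $\zeta_1,\zeta_2,\dots$ on $[0,T]$ such that, on $[0,T]\times[0,2P]$,*

$$|\mathcal H_{qq}|\ge cD^{d-2},\qquad D(t,q):=\min\Big\{1,\min_j|q-\zeta_j(t)|\Big\}.$$

***Proposition 1***

*Under **Assumption 1**, the viscosity solution of (3) is*

$$\Phi(t,n)=\inf_{q\ge0}\left\{e^{-R(T-t)}nq+F(t,q)\right\}.\tag{12}$$

*If the contact order is at most $d$, where $d\ge3$, then $\mathrm{Err}\le C\Delta^{d/(2d-1)}$ for every $\underline n\in(0,M)$.*

## 3.3 Lower bound

The lower bound comes from a chord of the graph of $\mathcal H(t,\cdot)$ that is tangent at a moving endpoint.

***Assumption 2***

*On some interval $[t_*,T]$, there are a continuous nondecreasing function $b\ge0$ and a $C^1$ function $a$, with $a'>0$ and $b(T)<a(t_*)$. Let $\ell(t,\cdot)$ be the tangent to $\mathcal H(t,\cdot)$ at $a(t)$. The difference $\mathcal H-\ell$ is concave and nonpositive on $[0,b(t)]$, and nonnegative on $[b(t),\infty)$. For some $d\ge2$, it is at most $C|q-a(t)|^d$ on $[b(t),a(t)]$.*

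Define

$$\chi=(\ell-\mathcal H)^+,\qquad\Lambda(t,q)=\int_t^T\ell(s,q)\,ds,\qquad\hat n(t)=-e^{R(T-t)}\Lambda_q(t,\cdot).$$

The function $\hat n$ decreases strictly to $\hat n(T)=0$ and is the position of the shock. After increasing $t_*$, we may assume that $\hat n(t_*)<M$. Set

$$h(n)=\inf_{q\ge0}\Big\{nq+\int_{t_*}^T\chi(s,q)\,ds\Big\}.\tag{13}$$

Each $\chi(s,\cdot)$ is convex, nonincreasing, and zero on $[b(s),\infty)$. Hence $h$ satisfies **Assumption 1(a)** and $h^*=\int_{t_*}^T\chi\,ds$. If $b\equiv0$, then $h\equiv0$.

***Proposition 2***

*Under **Assumptions 1** and **2**, with $h$ given by (13), there are $\underline n,c>0$ such that $\mathrm{Err}\ge c\Delta^{d/(2d-1)}$ on all sufficiently fine grids.*

# 4. Application

## 4.1 Weight distributions

For a random variable $Y$ with compact support in $(0,\infty)$, write

$$f(s)=-\ln\mathbb E\,e^{-Y/s}\qquad(s>0).$$

If $Y$ is the weight at time $t$, then $H(t,z)=\mu f(4\mu(\gamma+z)/\alpha^2)$. The key to our constructions is the identity

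$$\int e^{-y/s}\,\omega(dy)=e^s,\qquad\omega=\delta_0+\sum_{m\ge1}\frac{y^{m-1}}{m!\,(m-1)!}\,dy.\tag{14}$$

The infinite measure $\omega$, whose exponential tilts are compound Poisson–exponential (Tweedie) laws, would therefore give an affine Hamiltonian. A population with $k$ size classes can imitate it only to finite order.

***Lemma 6***

*If $Y$ takes at most $k$ values and $\ell_0$ is affine, then $f-\ell_0$ has at most $2k$ zeros in $(0,\infty)$, counted with multiplicity.*

We say that $Y$ is *$d$-tangent* if there are an affine $\ell_0$ and $s_0\in(0,1)$ such that:

- $f-\ell_0$ has a simple zero at $s_0$ and a zero of exact order $d$ at $1$;
- $f-\ell_0>0$ on $(s_0,\infty)\setminus\{1\}$;
- $f''(s_0)<0$.

***Lemma 7***

*Let $k\ge2$ and $d=2k-2$. There is a $d$-tangent $Y$ of each of the following kinds.*

*(i) $Y$ takes $k$ values.*

*(ii) $Y$ takes finitely many values, and all zeros of $f''$ other than $s=1$ are simple.*

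*(iii) The law of $Y$ is a mixture of uniform laws on $k$ disjoint intervals.*

## 4.2 Limits of the convergence order

***Proposition 3***

*Fix $T,M>0$. In each case below, there are a problem satisfying **Assumption 1(a, b)** and an $\underline n>0$ such that the bound holds on all sufficiently fine grids satisfying **Assumption 1(c)**.*

*(a) For each even $d\ge4$: the contact order is $d$, and $c\Delta^{d/(2d-1)}\le\mathrm{Err}\le C\Delta^{d/(2d-1)}$.*

*(b) For each $k\ge2$: there are $k$ size classes, and $\mathrm{Err}\ge c\Delta^{(2k-2)/(4k-5)}$.*

*(c) The growth curves are those of (1), $p$ is bimodal, $h\equiv0$, and $\mathrm{Err}\ge c\Delta^{2/3}$.*

***Remark 1*** Each example is one fixed problem, independent of the grid. In (a) and (b), the curves are logistic with type-dependent initial weights, as Remark 1 of [1] permits.

***Proposition 4***

*Let $\vartheta_k$ be the supremum of all $\vartheta$ such that $\mathrm{Err}=O(\Delta^\vartheta)$ for every $\underline n$ and every problem with at most $k$ size classes satisfying **Assumption 1**. For $k\ge2$,*

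$$\frac12+\frac1{8k-2}\le\vartheta_k\le\frac12+\frac1{8k-10}.$$

# 5. Conclusions

Under **Assumption 1** and away from extinction, the scheme of [1] converges with an order above $1/2$ for each fixed problem. The order $d/(2d-1)$ is sharp for every even contact order $d\ge4$. With $k$ size classes, the worst-case order is $\frac12+\frac1{8k}+O(k^{-2})$. Any exponent above $1/2$ therefore requires a further restriction on the problem.

Our examples are designed distributions, and we do not claim that the fitted distributions of [1] behave as badly. Sharpness for odd $d$ and the exact value of $\vartheta_k$ remain open. Density-dependent mortality and nonconcave terminal utilities fall outside the dual formulation used here.

# Appendix A: Proofs of propositions and lemmas

***Proof of Lemma 1***

We have $G_I\le h^*$ and $G_i\le G_{i+1}+\Delta t\,H_i$. By (6), the linear interpolation of the $G_i$ in time, minus $C\Delta(T-t)$, is a dual subsolution. This proves the first claim.

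Let $\Psi_{i,j}$ be the right-hand side of (8), for all $j\ge0$. It is concave and nondecreasing in $j$, and $\Psi_{i,0}=0$. Applying $\mathcal P_i$ to $\varphi$ does not change $\inf_q\{\lambda_in_jq+\varphi(q)\}$. Hence $\Psi_{I,j}=h(n_j)$ and, with $z=\lambda_{i+1}q$,

$$\Psi_{i,j}=\inf_{z\ge0}\big\{zn_j+G_{i+1}(q)+\Delta t[H(t_i,z)-Rn_jz]\big\},\qquad G_{i+1}(q)=\sup_l\{\Psi_{i+1,l}-zn_l\}.$$

For $1\le j\le J$, put $z_j=(\Psi_{i+1,j}-\Psi_{i+1,j-1})/\Delta\ge0$. Taking $l=j$ and $l=j-1$ gives

$$zn_j+G_{i+1}(q)\ge\Psi_{i+1,j}+\Delta(z-z_j)^+,$$

with equality at $z=z_j$ by concavity. The remaining term in the infimum is decreasing and $\Delta$-Lipschitz in $z$, by **Assumption 1(c)**. The infimum is thus attained at $z_j$, and $\Psi$ satisfies (4). □

***Proof of Lemma 2***

Write $G=G_{i+1}$. For $q=0$, take $m=0$. Since $G+\Delta t\,H_i$ is bounded and continuous, its affine minorants with slopes tending to $-\infty$ recover its value at $0$.

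Let $q>0$, and extend $G$ by $+\infty$ to negative arguments. The convex function $m\mapsto G(q+m)+G(q-m)-2\Delta m$ has a global minimizer $m\in[0,q]$. Hence there are subgradients $s_\pm\in\partial G(q\pm m)$ with $s_+-s_-=2\Delta$. As $s_+\le0$, the interval $[s_-,s_-+\Delta]$ contains a slope $s$ admissible for $\mathcal P_i$.

Put $A_\pm=G(q\pm m)\mp s_\pm m$, so that $G(y)\ge A_\pm+s_\pm(y-q)$. The function $\Delta t\,H_i$ is decreasing and $\Delta$-Lipschitz. Using $s_+$ for $y\ge q$ and $s_-$ for $y\le q$, we obtain

$$G(y)+\Delta t\,H_i(y)\ge\min\{A_+,A_-\}+\Delta t\,H_i(q)+s(y-q).$$

Thus $G_i(q)\ge\min\{A_+,A_-\}+\Delta t\,H_i(q)$. Now $A_++A_-=G(q+m)+G(q-m)-2\Delta m$. Also $|A_+-A_-|\le2\Delta m$, because $G(q+m)-G(q-m)\in[2ms_-,2ms_+]$. The claim follows. □

***Proof of Lemma 3***

Choose $P_1\ge\mathrm{Lip}(h)$ such that $\mathcal H_{qq}>0$ for $q\ge P_1$. On $[0,8q]$, the tangent to $\mathcal H(t,\cdot)$ at $q$ is

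$$\ell^q(t,y)=e^{R(T-t)}\kappa(t)\frac{2q-y}{q^2}+O(q^{-2}).$$

For large $q$, it is negative on $[4q,8q]$ and strictly below $\mathcal H$ on $[0,P_1]$. Fix a large $P$. By compactness, there is $\eta>0$ such that, for all $t$ and $q\in[P,2P]$, the function $\ell^q(t,y)+\eta(y-q)^2$ is at most $\mathcal H(t,y)$ on $[0,8q]$ and nonpositive on $[4q,8q]$.

Start the walk at $q$. Freeze it, setting $m_l=0$, once it reaches $[4q,\infty)$. It stays in $[0,8q]$ because $m_l\le q_l$. We have $\mathbb E(q_l-q)^2=\mathbb E\sum_{l'<l}m_{l'}^2$ and $G_\tau\ge0$, so (9) gives

$$G_i(q)\ge\Delta t\sum_{l=i}^{I-1}\mathcal H_l(q)+\mathbb E\sum_{l=i}^{I-1}\left[\eta\Delta t(I-1-l)m_l^2-2\Delta m_l\right]-C\Delta.$$

Each bracket is at least $-C\Delta/(I-l)$. Since $h^*(q)=0$, comparison with (7) completes the proof. □

***Proof of Lemma 4***

Write $\Sigma=\mathbb E(S_\tau-S_i)$, and note that $\mathbb E\sum_{l<\tau}m_l^2\le w^2$.

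*Concave case.* Jensen's inequality and $F_l\le F_{l+1}+\Delta t\,\mathcal H_l$ give

$$F_i(q_i)\le\mathbb EF_i(q_\tau)\le\mathbb E\Big[F_\tau(q_\tau)+\Delta t\sum_{l<\tau}\mathcal H_l(q_\tau)\Big].$$

Expand $\mathcal H_l(q_\tau)$ about $q_l$ and condition at time $l$. The linear term vanishes, and therefore

$$\Sigma\ge\frac{\eta\Delta t}2\,\mathbb E\sum_{l<\tau}(q_\tau-q_l)^2=\frac{\eta\Delta t}2\,\mathbb E\sum_{l<\tau}(l-i+1)m_l^2.$$

For $A>0$, put $A_l=A+\frac12\eta\Delta t(l-i+1)\ge\sqrt{2A\eta\Delta t(l-i+1)}$. Since $2\Delta m_l\le A_lm_l^2+\Delta^2/A_l$, the left-hand side of (11) is at most

$$Aw^2+C\Delta\sqrt{w/(A\eta)}.$$

The choice $A=\Delta^{2/3}\eta^{-1/3}/w$ proves (11).

*Convex case.* Let $(q',\tau')$ be an independent copy of $(q,\tau)$. Put $\sigma=\min\{\tau,\tau'\}$ and $y_l=q_l-q_l'$. The process (10) built from $(q_l+q_l')/2$ is a submartingale. By convexity, its value at $\sigma$ is at most

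$$\tfrac12(S_\sigma+S'_\sigma)-A\sum_{l<\sigma}y_l^2,\qquad A:=\eta\Delta t/8.$$

As $\mathbb ES_\sigma\le\mathbb ES_\tau$, we obtain $A\,\mathbb E\sum_{l<\sigma}y_l^2\le\Sigma$.

For $\varepsilon>0$, define $\psi_\varepsilon$ by $\psi_\varepsilon(0)=\psi_\varepsilon'(0)=0$ and $\psi_\varepsilon''(y)=\varepsilon/(\varepsilon^2+y^2)$. Then $|\psi_\varepsilon'|\le\pi/2$ and

$$\tfrac12\left[\psi_\varepsilon(y+m)+\psi_\varepsilon(y-m)\right]-\psi_\varepsilon(y)\ge\frac{\varepsilon m^2}{4(\varepsilon^2+y^2+m^2)}.\tag{15}$$

Put $Z_l=\varepsilon^2+y_l^2+m_l^2$. Applying (15) to the step of $q$ and Jensen's inequality to the step of $q'$ gives $\mathbb E\sum_{l<\sigma}m_l^2/Z_l\le2\pi w/\varepsilon$. By independence and $\mathbb P(\tau'>l)\ge1/2$,

$$2\Delta\,\mathbb E\sum_{l<\tau}m_l\le4\Delta\,\mathbb E\sum_{l<\sigma}m_l\le\mathbb E\sum_{l<\sigma}\Big(AZ_l+\frac{4\Delta^2m_l^2}{AZ_l}\Big)\le\Sigma+C\Big(\eta w\varepsilon^2+\eta\Delta w^2+\frac{\Delta w}{\eta\varepsilon}\Big).$$

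The choice $\varepsilon=\Delta^{1/3}\eta^{-2/3}$ proves (11). □

***Proof of Lemma 5***

The product $\prod_{m=2}^{d-1}\partial_q^m\mathcal H$ is analytic near $[0,T]\times[-\gamma/2,2P+1]$. For no $t$ does it vanish identically in $q$, because $\mathcal H(t,\cdot)$ is not a polynomial. By Weierstrass preparation, Puiseux's theorem and compactness, its zeros in this rectangle lie on finitely many graphs of continuous monotone functions on closed time intervals. Extend these functions by constants to obtain the $\zeta_j$.

By compactness, there is $c_1\in(0,\min\{1,\gamma/2\})$ with the following property. For each $(t,q)\in[0,T]\times[0,2P]$, some $m\in\{2,\dots,d\}$ satisfies $|\partial_q^m\mathcal H(t,\cdot)|\ge c_1$ on $[q-c_1,q+c_1]$. If $D=D(t,q)>0$, the derivatives of orders $2,\dots,m-1$ have no zero within $c_1D/2$ of $q$.

If a function $g$ has no zero on an interval and $|g'|\ge A$ there, then $|g|\ge A\varepsilon$ at distance at least $\varepsilon$ from the endpoints. Applying this $m-2$ times with $\varepsilon=c_1D/(2d)$ gives $|\mathcal H_{qq}(t,q)|\ge c_1\varepsilon^{m-2}\ge cD^{d-2}$. □

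***Proof of Proposition 1***

Fix a large $P$ and put $\delta=\Delta^{1/(2d-1)}$. We first prove that

$$F(t_i,q)-G_i(q)\le C\delta^d\qquad(0\le q<P).\tag{16}$$

Stop the walk at the first index $N$ with $q_N\ge P$ or $N=I$. It stays in $[0,2P]$, so $\mathbb E\sum_{l<N}m_l^2\le4P^2$. We have $G_I\ge h^*-\mathrm{Lip}(h)\Delta$. Together with **Lemma 3** and (9), this gives

$$F(t_i,q)-G_i(q)\le\mathbb E\Big[2\Delta\sum_{l<N}m_l-(S_N-S_i)\Big]+C\Delta\ln(1/\Delta).\tag{17}$$

*Step 1: an occupation estimate.* Write $D_l=D(t_l,q_l)$. For $0<\rho\le1$, we claim that

$$\mathbb E\sum_{l<N}\min\{m_l,\rho\}^2\,\mathbf 1_{\{D_l\le2\rho\}}\le C\rho.\tag{18}$$

This is immediate for $\rho\ge1/2$. Otherwise, sum (15) along $y_l=q_l-\zeta_j(t_l)$ with $\varepsilon=\rho$. The motion of $\zeta_j$ contributes at most $\frac\pi2|\zeta_j(T)-\zeta_j(0)|$. Thus

$$\mathbb E\sum_{l<N}\frac{\rho m_l^2}{\rho^2+y_l^2+m_l^2}\le C.$$

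Restricting to $|y_l|\le2\rho$ and summing over $j$ proves (18).

*Step 2: stages.* We divide $[i,N)$ into consecutive stages. Suppose that a stage starts at index $o<N$, and put $w=D_o$. If $w\le\delta$ or $m_o>w/8$, the stage is *short* and consists of one step.

Otherwise the stage is *long*. Let $\tau_0$ be the first $l\ge o$ such that $l=N$, $|q_l-q_o|>w/8$, or $m_l>w/8$. Put $V(t)=t+\sum_j|\zeta_j(t)-\zeta_j(0)|$. Let $o+B$ be the first $l>o$ such that

$$V(t_l)-V(t_o)>w/4\qquad\text{or}\qquad\mathbb P(\tau_0>l\mid\text{history up to }o)<1/2.$$

The number $B$ is known at time $o$, and $B\Delta t\le w/4+\Delta t\le w$. The stage ends at $\tau=\min\{\tau_0,o+B\}$.

Up to time $\tau$, the walk stays in $W=[q_o-w/4,q_o+w/4]\cap[0,2P]$. On $[t_o,t_{o+B-1}]\times W$, we have $w/2\le D\le3w/2$. By **Lemma 5**, $\mathcal H_{qq}$ has one sign there and modulus at least $cw^{d-2}$. By **Lemma 4**, the conditional contribution of the stage to (17) is at most

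$$C\Delta^{2/3}w^{1-(d-2)/3}.\tag{19}$$

*Step 3: counting long stages.* Consider the long stages with $\rho/2<w\le\rho$. Each has conditional probability at least $1/2$ of ending in one of the following ways.

1. $\tau=N$. This happens at most once.
2. $V(t_\tau)-V(t_o)>w/4$. This happens at most $C/\rho$ times.
3. $|q_\tau-q_o|>w/8$. By Chebyshev's inequality, its conditional probability is at most $C\rho^{-2}$ times the conditional expectation of $\sum_{o\le l<\tau}m_l^2$.
4. Neither 1 nor 2 holds, and $m_\tau>w/8$. Then $D_\tau\le2\rho$.

All steps inside these stages have $m_l\le\rho$ and $D_l\le2\rho$. Hence (18) bounds the expected number of endings of types 3 and 4 by $C/\rho$. The expected number of these stages is therefore at most $C/\rho$. Summing (19) over dyadic $\rho\in(\delta,1]$, and using $d\ge3$, bounds the contribution of all long stages by

$$C\Delta^{2/3}\delta^{-(d-2)/3}=C\delta^d.$$

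*Step 4: short stages.* We discard the increment of $S$, whose conditional expectation is nonnegative. Steps with $m_l>\delta/8$ contribute at most $16\Delta\delta^{-1}\mathbb E\sum m_l^2\le C\Delta/\delta\le C\delta^d$. All other short steps have $D_l\le\delta$ and $m_l\le\delta$. By (18) and the Cauchy–Schwarz inequality, they contribute at most $C\Delta\sqrt{I\delta}\le C\delta^d$. This proves (16).

*Step 5: conclusion.* Let $\tilde\Phi$ be the right-hand side of (12). For $n\ge\underline n$, the infima in (8) and (12) can be restricted to $q\le C/\underline n$. Choose $P$ larger than this bound. Then **Lemma 1**, (6) and (16) give $|\Phi_{i,j}-\tilde\Phi(t_i,n_j)|\le C\delta^d$.

Since $\mathcal H>0$, the function $F(\max\{t,t'\},q)$ is a dual subsolution for each $t'$. Hence $F$ is nonincreasing in $t$, and so it is uniformly Lipschitz in $t$. Together with (7), this shows that $\tilde\Phi$ is bounded and continuous and takes the data in (3).

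For every $M$, the monotone and consistent scheme (4) converges to $\tilde\Phi$ locally uniformly in $\{0<n<M\}$. Such a limit is a viscosity solution [2]. Uniqueness gives $\tilde\Phi=\Phi$. □

***Proof of Proposition 2***

Write $a_i=a(t_i)$, $b_i=b(t_i)$ and

$$U_i=G_i-\Lambda(t_i,\cdot),\qquad\xi_i=G_{i+1}+\Delta t\,H_i-G_i\ge0.$$

For $t_i\ge t_*$, it follows from (6) that

$$U_i=U_{i+1}+\Delta t\,(\mathcal H-\ell)(t_i,\cdot)-\xi_i+O(\Delta^2)\quad\text{on }[0,a(T)].\tag{20}$$

Let $t^*=(t_*+T)/2$, and let $i_0,\dots,i_1$ be the indices with $t_i\in[t_*,t^*]$. Set $\underline n=\hat n(t^*)$ and $\mathcal E=\mathrm{Err}+\Delta$. By **Proposition 1**, $\mathcal E\to0$.

*Step 1: bounds on $U_i$.* The function $\Lambda(t,q)+\int_{t_*}^t\chi(s,q)\,ds$, continued constantly in time before $t_*$, is a dual subsolution. Indeed, it is convex in $q$, equals $h^*$ at $T$, and has time derivative $-\min\{\ell,\mathcal H\}$ after $t_*$. Thus $F\ge\Lambda$, and (12) gives $\Phi(t,n)\ge\Lambda(t,0)$ for $n\ge\hat n(t)$. Applying (8) at the node in $[\hat n(t_i),\hat n(t_i)+\Delta)$ yields $U_i\ge-C\mathcal E$ on $[0,a(T)]$ for $i_0\le i\le i_1$.

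Since $b$ is nondecreasing, $h^*(b_i)+\int_{t_i}^T\mathcal H(s,b_i)\,ds=\Lambda(t_i,b_i)$. Hence $U_i(b_i)\le C\Delta$ by **Lemma 1** and (7). By (20), $U_i(a_i)\le U_{i+1}(a_i)+C\Delta^2$, where $a_i\in[b_{i+1},a_{i+1}]$. Also $U_I\le0$ on $[b_I,a_I]$. Convexity and backward induction give $U_i\le C\Delta$ on $[b_i,a_i]$. Consequently, for $i_0\le i\le i_1$,

$$|U_i|\le C\mathcal E\ \text{ on }[b_i,a_i],\qquad U_i'\ge-C\mathcal E\ \text{ on }\left[\tfrac12(a_i+b_i),\infty\right).\tag{21}$$

*Step 2: loss caused by the grid.* Let $\delta=\varepsilon\Delta^{1/(2d-1)}$, with $\varepsilon>0$ chosen below. For small $\Delta$, we have $c\Delta\le a_{i+1}-a_i\le C\Delta\le\delta/4$.

At a point of $[a_i-\delta,a_i]$ where both derivatives exist, write $G_i'=-\lambda_in_j$ and $G_{i+1}'=-\lambda_{i+1}n_l$. By (21), $n_j\le\hat n(t_i)+C\mathcal E\le M$. Moreover,

$$\xi_i'=\lambda_{i+1}\left[(j-l)\Delta-\Delta t\,(Rn_j+|H_z|)\right].$$

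Here $c\le|H_z|\le L-c$ by (5), as $a_i$ is bounded away from $0$. Thus $\Delta t(Rn_j+|H_z|)\in[c\Delta,(1-c)\Delta]$. Since $j-l$ is an integer, $|\xi_i'|\ge c\Delta$.

Let $v_i$ be the sum of the jumps of $G_i'$ in $[a_i-2\delta,a_i-\delta/2]$. Each jump is at least $c\Delta$. The kinks of $G_i$ and $G_{i+1}$ therefore cut $[a_i-\delta,a_i-\delta/2]$ into at most $CZ_i/\Delta$ pieces, where $Z_i=\Delta+v_i+v_{i+1}$. On a piece of length $w$, the nonnegative function $\xi_i$ has integral at least $c\Delta w^2$. By the Cauchy–Schwarz inequality,

$$\frac1\delta\int_{a_i-\delta}^{a_i}\xi_i\,dq\ge\frac{c\Delta^2\delta}{Z_i}.\tag{22}$$

*Step 3: loss caused by the motion of $a$.* By (21), $U_{i+1}'\ge v_{i+1}-C\mathcal E$ to the right of $a_{i+1}-\delta/2$. Hence

$$\frac{U_{i+1}(y)-U_{i+1}(y-\delta)}\delta\ge\frac{v_{i+1}}4-C\mathcal E\qquad(a_i\le y\le a_{i+1}).\tag{23}$$

The left-hand side is the derivative in $y$ of the mean of $U_{i+1}$ over $[y-\delta,y]$. Let $\bar U_i$ be the mean of $U_i$ over $[a_i-\delta,a_i]$. Combining (20), (22), (23) and **Assumption 2**, we obtain

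$$\bar U_i\le\bar U_{i+1}+C\Delta(\delta^d+\mathcal E)-c\Delta v_{i+1}-c\Delta^2\delta/Z_i\qquad(i_0\le i<i_1).$$

Summing and using $|\bar U_i|\le C\mathcal E$ gives

$$c\sqrt{\Delta\delta}\le\Delta\sum_{i_0<i<i_1}\Big(Z_i+\frac{\Delta\delta}{Z_i}\Big)\le C(\delta^d+\mathcal E),$$

with constants independent of $\varepsilon$. Thus $(c\sqrt\varepsilon-C\varepsilon^d)\Delta^{d/(2d-1)}\le C(\mathrm{Err}+\Delta)$. A small fixed $\varepsilon$ proves the claim. □

***Proof of Lemma 6***

We may assume that $Y$ takes exactly $k$ values. Since $f'<0$, only a line $\ell_0$ of negative slope needs consideration. By (14), $e^{-\ell_0(s)}=\int e^{-y/s}\,\tilde\omega(dy)$, where $\tilde\omega$ is a positive multiple of a dilation of $\omega$.

Suppose that there are $2k+1$ zeros. Then the law of $Y$ and $\tilde\omega$ give equal integrals to the functions $y^me^{-y/s_j}$, $0\le m<m_j$, for some distinct $s_j$ with $\sum m_j=2k+1$. By Rolle's theorem, a nonzero combination of these functions has at most $2k$ real zeros, counted with multiplicity.

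Choose a nonzero combination with double zeros at the $k$ values of $Y$. It has no other zeros and does not change sign. Its expectation is zero, whereas its $\tilde\omega$-integral is not, a contradiction. □

***Proof of Lemma 7***

(i) Consider

$$\Gamma(s)=e^s-\sum_{l=1}^kp_le^{-y_l/s}.$$

Choose $y_l>0$ and $p_le^{-y_l}>0$ as the nodes and weights of the $k$-point Gaussian quadrature rule for $e^{-y}\omega(dy)$. This rule is exact up to degree $2k-1$, so $\Gamma^{(m)}(1)=0$ for $m<2k$. The Jacobian of these $2k$ derivatives with respect to $(p_l,y_l)$ is a confluent Vandermonde matrix up to invertible factors, and is nonsingular.

Now take the $2k$ Newton divided differences of $\Gamma$ at the points $1$ (repeated $d$ times), $1-\varepsilon$ and $1-2\varepsilon$. They are smooth in all parameters and equal $\Gamma^{(m)}(1)/m!$ at $\varepsilon=0$. By the implicit function theorem, they all vanish for suitable positive $p_l,y_l$ depending smoothly on small $\varepsilon$.

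Let $\mathbb P(Y=y_l)=p_l/\sum p_j$ and $\ell_0(s)=\ln\sum p_j-s$. Then

$$f(s)-\ell_0(s)=-\ln\left(1-e^{-s}\Gamma(s)\right)=(s-1)^d(s-1+\varepsilon)(s-1+2\varepsilon)\,Q_\varepsilon(s),$$

with $Q_\varepsilon(s)$ jointly smooth. By **Lemma 6**, $Q_\varepsilon$ has no zero, also for $\varepsilon=0$. It is positive because $f-\ell_0\to\infty$ as $s\to\infty$. Finally,

$$f''(1-\varepsilon)=2(1-d)Q_0(1)\varepsilon^d+O(\varepsilon^{d+1})<0.$$

Thus $Y$ is $d$-tangent with $s_0=1-\varepsilon$. Fix such a small $\varepsilon>0$.

Small perturbations that preserve $\Gamma^{(m)}(1)=0$ for $m<d$ also preserve $d$-tangency, with $s_0$ moving slightly. On compact sets this follows from $C^d$ closeness, and for large $s$ from $f>0>\ell_0$.

(iii) Replace each $e^{-y_l/s}$ by its average over $[y_l-\varepsilon',y_l+\varepsilon']$, and apply the implicit function theorem with the additional small parameter $\varepsilon'$.

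(ii) Add $d+4$ new atoms of small mass $\varepsilon'>0$, and adjust the old atoms in the same way. Then freeze all nodes. Let $\mathcal W$ be the set of nearby positive mass vectors with $\Gamma^{(m)}(1)=0$ for $m<d$. It is a nonempty open subset of an affine space.

For $s\ne1$, the values $\Gamma^{(m)}(1)$, $m<d$, and $\Gamma^{(m)}(s)$, $m\le3$, can be varied independently through the masses. Otherwise a nonzero combination of $d+4$ functions of the form used in **Lemma 6** would vanish at more than $d+3$ nodes.

Hence $(f''(s),f'''(s))$ is a submersion on $\mathcal W\times((0,\infty)\setminus\{1\})$. Its zero set is empty or a manifold of dimension $\dim\mathcal W-1$, so its projection to $\mathcal W$ is a null set. Any mass vector outside this projection gives (ii). □

***Proof of Proposition 3***

Take $\alpha=2$, $\mu=1$ and $R=1/4$.

(a), (b) Choose $Y$ from **Lemma 7(ii)** for (a), and from **Lemma 7(i)** for (b). Realize it as a nondecreasing step function $Y(u)$ with $p\equiv1$. Set

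$$X_t(u)=g(t)Y(u),\qquad g(t)=2/(1+e^{T-t}).$$

Then $H(t,z)=f((\gamma+z)/g(t))$. Choose $\gamma<s_0$ so close to $s_0$ that $f-\ell_0$ is concave and nonpositive on $[\gamma,s_0]$. Define

$$a(t)=e^{R(T-t)}(g(t)-\gamma),\qquad b(t)=e^{R(T-t)}(s_0g(t)-\gamma).$$

Since $g(T)=1$ and $g'(T)=1/2$, we have $0<b(T)<a(T)$, $a'(T)>0$ and $b'(T)>0$. The argument of $f$ is always at least $\gamma$. Hence **Assumption 2** holds near $T$ with $d=2k-2$, and **Proposition 2** gives both lower bounds.

In (a), the contact order is exactly $d$, because $d\ge4$ and the other zeros of $f''$ are simple. **Proposition 1** gives the matching upper bound.

(c) Choose $Y$ from **Lemma 7(iii)** with $k=d=2$. Realize it by an increasing affine $Y(u)$ and a bimodal density $p$. For small $x>0$, set

$$\gamma=s_0,\qquad K(u)=2Y(u),\qquad r(u)=T^{-1}\ln(K(u)/x-1).$$

Both $K$ and $r$ are positive and strictly increasing. At $t=T$, the curves (1) satisfy $X_T=Y$ and $\partial_tX_T=rY/2$. In particular, $\mathcal H(T,q)=f(\gamma+q)$.

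The tangent at $q$ passes through $(0,\mathcal H(t,0))$ exactly when

$$\Theta(t,q):=\mathcal H(t,q)-q\mathcal H_q(t,q)-\mathcal H(t,0)=0.$$

This holds at $(T,1-\gamma)$, where $\Theta_q=-(1-\gamma)f''(1)<0$. The equation therefore defines a smooth function $q=a(t)$ near $T$.

As $x\to0$, we have $Tr(u)/\ln(1/x)\to1$ uniformly. Hence $2T\mathcal H_t(T,q)/\ln(1/x)\to-(\gamma+q)f'(\gamma+q)$ in $C^1([0,1])$, and

$$\frac{2T}{\ln(1/x)}\,\Theta_t(T,1-\gamma)\to\gamma\left(f'(\gamma)-f'(1)\right)+(1-\gamma)f''(1).$$

The limit is positive, because $f'(\gamma)-f'(1)=(f-\ell_0)'(s_0)>0$. Thus $a'(T)>0$ for a small fixed $x$.

At $t=T$, the difference $\mathcal H-\ell$ has a simple zero at $0$ and a double zero at $a$. It is positive elsewhere on $[0,\infty)$ and grows linearly at infinity. These properties persist for $t$ near $T$. **Assumption 2** therefore holds with $b\equiv0$ and $d=2$, and **Proposition 2** applies with $h\equiv0$. □

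***Proof of Proposition 4***

If $\partial_z^2H,\dots,\partial_z^{2k}H$ vanished at one point, the tangent there would meet the graph with multiplicity at least $2k+1$, contradicting **Lemma 6**. The contact order is thus at most $2k$, and **Proposition 1** gives $\vartheta_k\ge2k/(4k-1)$. **Proposition 3(b)** gives $\vartheta_k\le(2k-2)/(4k-5)$. These are the stated bounds. □
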